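# A Classification of Relocation Costs for the Noncrossing Flow Problem on Complete Layered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the arc costs determine the complexity of the minimum cost noncrossing flow problem. Consecutive layers are completely joined by uncapacitated arcs, and vertices have load bounds and convex piecewise linear handling costs. We consider every cost matrix $c$ for which staying at a position is free and every move has a finite positive cost. The complexity depends on one integer $r(c)$, the largest distance of a violated Monge inequality from the off-diagonal corners of the matrix. For total flow $B$, the problem is solvable in $B^{O(r(c))}$ time up to a polynomial factor, and hence in polynomial time if $r(c)=0$. For every fixed matrix with $r(c)\ge1$ it is NP-hard, and under the Exponential Time Hypothesis the exponent is optimal up to an absolute constant factor. We also classify finite costs of arbitrary sign that are a fixed, efficiently computable function of the displacement. Convex and concave functions are polynomially solvable. All others are strongly NP-hard, even without handling costs.

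*Keywords:* Network flows, noncrossing flow, Monge matrices, complexity classification, crane scheduling.

## 1. Introduction

The minimum cost noncrossing flow problem (MCNFP) asks for a cheapest flow in a layered network such that no two arcs carrying flow cross. Altınel, Aras, Şuvak and Taşkın [2] introduced it to model vehicles that share a rail, following work on quay crane scheduling [14]. They give an NP-completeness argument that starts from number partitioning and uses arc capacities. They also show that crossings can be removed at no expense when the network is complete and uncapacitated and the costs are distances along the rail. This leaves open which other relocation costs can be handled efficiently.

We answer this question for complete networks with uncapacitated arcs, bounds on the vertex loads, and convex piecewise linear handling costs at the vertices. Call a rational $n\times n$ matrix $c$ a *relocation matrix* if $c_{ii}=0$ and $c_{ij}>0$ for $i\ne j$. We assume neither symmetry nor the triangle inequality. For $1\le i,j\le n-1$ let

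$$w_{ij}=\tfrac12\,(c_{i,j+1}+c_{i+1,j}-c_{ij}-c_{i+1,j+1}).\tag{1}$$

The matrix is *Monge* if all $w_{ij}\ge0$. We define its *depth* as

$$r(c)=\max\{\,n-2-|i-j| : w_{ij}<0\,\},\tag{2}$$

with $r(c)=0$ for Monge matrices. Let $B$ be the total flow and $|I|$ the length of the input. Our main result (Corollary 1 and Proposition 6) is that the following hold for **every** relocation matrix.

i. The problem is solvable in time $B^{O(r(c))}|I|^{O(1)}$.

ii. If $r(c)\ge1$, the problem is NP-hard with $c$ held fixed.

iii. If $r(c)\ge1$, the Exponential Time Hypothesis (ETH) excludes time $B^{\delta r(c)}|I|^{O(1)}$, where $\delta>0$ is an absolute constant.

Unless P = NP, the polynomially solvable relocation matrices are therefore exactly those that become Monge when the two entries $c_{1n}$ and $c_{n1}$ are raised sufficiently. The lower bounds use handling costs with two linear pieces. For costs $c_{ij}=g(j-i)$ we prove a second classification, whose hardness part needs no handling costs.

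Several earlier results are related to ours. Flow problems with arbitrary conflicts between arcs are strongly NP-hard [9, 12]. The optimality of noncrossing transportation plans for Monge costs is due to Hoffman [7]; see also [3]. Ahmed et al. [1] classify concave cost flows on grids by the shape and capacities of the network. Like them, we end our algorithm with a shortest path computation over a restricted set of states. Cohen et al. [5] show that Monge costs form a maximal tractable class of binary soft constraints.

The last of these is the closest in spirit, but it allows a cost function to be applied to any pair of variables. Here the geometry fixes which variables interact, and the only violated inequality may lie at one end of the rail. The main step of our reduction makes this single violation impose a common binary choice on many parallel counters.

Section 2 describes the application, and Section 3 introduces the notation. We prove the lower bounds in Section 4. Section 5 develops linear programming formulations, which Section 6 turns into an algorithm. Section 7 treats displacement costs, and Section 8 concludes.

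## 2. Relocating cranes on a single rail

Consider a quay with $n$ positions and a horizon of $L$ intervals. In each interval, a position holds either a vessel, with a minimum and a maximum number of cranes, or a parking area of limited size. The handling cost of a position depends on the number of cranes placed there. Between intervals a crane moves from position $i$ to position $j$ at cost $c_{ij}$, and cranes cannot pass each other. Table 1 lists some natural costs and their depths.

**Table 1:** Depths of some relocation matrices, $n\ge3$

| Cost of a move from $i$ to $j\neq i$ | Depth |
|---|---|
| Distance $\lvert i-j\rvert$, or its square | $0$ |
| Distance capped at an integer $M$, $1\le M\le n-2$ | $n-2-M$ |
| A fixed positive setup charge, with or without distance | $n-3$ |
| Distance, except that $c_{12}=2$ | $n-3$ |

This model is a special case of the MCNFP of [2]. Each position is represented by parallel vertices, one for its mandatory load and one for each linear piece of its handling cost. Each such vertex is split into an arc that carries its capacity and unit cost. The mandatory load becomes a demand and a supply at the two ends of its arc.

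## 3. Notation and terminology

The network has a source, a sink and $L$ layers, each with vertices at positions $1,\dots,n$, where $n\ge2$. The source has an integer supply and is joined to the first layer at no cost. The last layer is joined to the sink in the same way. *Stage* $l$ consists of all arcs $(p,q)$ from layer $l$ to layer $l+1$. They are uncapacitated and have unit costs $c_{pq}$. Arcs $(p,q)$ and $(p',q')$ of a stage *cross* if $p<p'$ and $q>q'$.

Vertex $i$ of layer $l$ has an integer supply $b_{li}$, which is negative for a demand. Its inflow $y_{li}$ is called its *load*, and its outflow is $y_{li}+b_{li}$. The load must lie between two integer bounds, the lower of which is at least $\max\{0,-b_{li}\}$. It incurs a convex piecewise linear handling cost $h_{li}(y_{li})$ with integer breakpoints and rational coefficients. The instance has a *fixed fleet* if all $b_{li}=0$.

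We write MCNFP($c$) for the problem of finding a cheapest feasible noncrossing flow. The total load of each layer is determined by the data. We let $B$ be the largest of these totals, or $2$ if that is larger.

For $1\le i\le n-1$, *mark* $i$ of layer $l$ is $X_{li}=y_{l1}+\dots+y_{li}$. The values $X_{l0}=0$ and $X_{ln}$ are constants. Within stage $l$ we denote the cumulative outflows and inflows by

$$P_i=X_{li}+b_{l1}+\dots+b_{li},\qquad Q_j=X_{l+1,j}.$$

A pair $(i,j)$ with $1\le i,j\le n-1$ is a *cell*. It is *positive* or *negative* according to the sign of $w_{ij}$. In a relocation matrix all diagonal cells are positive.

The next proposition is classical. It combines the northwest corner rule [7] with a discrete form of an identity in [4].

**Proposition 1.** *For any matrix $c$, feasible loads determine exactly one noncrossing flow. In each stage, this flow sends $\max\{P_i-Q_j,0\}$ units from positions $\le i$ to positions $>j$, and $\max\{Q_j-P_i,0\}$ units from positions $>i$ to positions $\le j$. The cost of the stage is an affine function of the marks plus $\sum_{i,j}w_{ij}|P_i-Q_j|$.*

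*Proof.* Give arc $(p,q)$ a flow equal to the length of $[P_{p-1},P_p]\cap[Q_{q-1},Q_q]$. This flow is noncrossing and has the required loads.

In any flow with these loads, the two amounts in the statement differ by $P_i-Q_j$. In a noncrossing flow they cannot both be positive, which gives their values. Hence the flow from positions $\le i$ to positions $\le j$ is $\min\{P_i,Q_j\}$, and these numbers determine all arc flows.

Summing (1) gives

$$c_{pq}=c_{pn}+c_{nq}-c_{nn}-2\sum_{i\ge p,\;j\ge q}w_{ij}.$$

The cost of the stage is therefore an affine function minus $2\sum w_{ij}\min\{P_i,Q_j\}$. Finally, $2\min\{P_i,Q_j\}=P_i+Q_j-|P_i-Q_j|$. □

Thus MCNFP($c$) is the problem of minimizing

$$\Psi(X)=\text{affine}(X)+\sum_{l,i}h_{li}(X_{li}-X_{l,i-1})+\sum_{\text{stages}}\ \sum_{i,j}w_{ij}|P_i-Q_j|\tag{3}$$

subject to bounds on the differences $X_{li}-X_{l,i-1}$. No constraint involves two layers. Feasibility is therefore easy to test, and we assume it from now on.

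## 4. The difficulty of matrices with positive depth

### 4.1. Signed sums

Our reductions start from the following problem.

**SIGNED SUM**

*Instance:* Vectors $a^1,\dots,a^m,\tau\in\mathbb Z^k$.

*Question:* Are there signs $\sigma_v\in\{-1,1\}$ with $\sum_v\sigma_va^v=\tau$?

We put $A=1+\|\tau\|_\infty+\sum_v\|a^v\|_\infty$ and $H=4A$. The next proposition uses a standard way of packing equations; compare [6].

**Proposition 2.** *Given $k\ge1$ and a 3-SAT formula with $K$ clauses, one can construct, in time polynomial in $K$ and $k$, an equivalent SIGNED SUM instance of dimension $k$ with $m\le5K$ and $A=O(K\,7^{K/k})$.*

*Proof.* Represent truth values by $\pm1$. For each clause, introduce two new signs and require that they and the three literals sum to $1$. The new signs can be chosen to achieve this exactly when some literal is true. For any signs, the two sides of such an equation differ by at most $6$.

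Divide the equations into $k$ groups of size at most $\lceil K/k\rceil$. Add the equations of each group with multipliers $1,7,7^2,\dots$. Successive reduction modulo $7$ shows that the combined equation holds only if all its constituents hold. □

### 4.2. Selecting the interacting marks

A set of cells is a *chain* if it can be listed so that both coordinates strictly increase. Large loads allow us to keep one chain of terms in each stage of (3) and make all other terms affine.

Consider variables $z_{li}$, called *offsets*, with $z_{l0}=z_{ln}=0$. We call $z_{li}-z_{l,i-1}$ *gap* $i$ of layer $l$.

**Proposition 3.** *Let $M_1,\dots,M_{L-1}$ be chains, let $\mu_{li}\ge0$ be rational, and let $Z$ be a positive integer. Suppose that each gap is confined to a subinterval of $[-Z,Z]$ with integer ends. Then minimizing*

$$\sum_l\sum_{(i,j)\in M_l}w_{ij}|z_{li}-z_{l+1,j}|+\sum_{l,i}\mu_{li}|z_{li}-z_{l,i-1}|\tag{4}$$

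*is, up to an additive constant, an instance of MCNFP($c$) with a fixed fleet, $B=2n^2LZ$, and handling costs with at most two pieces. The instance and the constant are computable in polynomial time.*

*Proof.* Choose numbers $0<T_{l1}<\dots<T_{l,n-1}<1$, layer by layer, so that $T_{li}=T_{l+1,j}$ exactly when $(i,j)\in M_l$. This is possible because the values prescribed by a chain are increasing, and new values can be inserted around them.

Only the order of these numbers matters. Replace the $e$th smallest distinct value by $2nZe$. There are fewer than $nL$ values, so all of them now lie strictly between $T_{l0}=0$ and $T_{ln}=B$.

Set $X_{li}=T_{li}+z_{li}$. Each load is a gap plus a constant that is at least $2nZ$. The gap restrictions are therefore positive load bounds, and the second sum in (4) consists of handling costs.

All offsets satisfy $|z_{li}|\le nZ$. If $(i,j)\notin M_l$, then $|T_{li}-T_{l+1,j}|\ge2nZ$, so $|X_{li}-X_{l+1,j}|$ is affine on the feasible set. By Proposition 1, the arc costs equal the first sum in (4) plus an affine function of the loads. We cancel its linear part by adding linear terms to the handling costs. □

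### 4.3. The reduction

**Proposition 4.** *Let $c$ be a relocation matrix and let $1\le k\le\lceil r(c)/2\rceil$. SIGNED SUM in dimension $k$ reduces in polynomial time to MCNFP($c$). The resulting instance has a fixed fleet, handling costs with at most two pieces, $L=O(k^2m)$ and $B=O(n^2k^3mA)$.*

*Proof.* Let $(i^*,j^*)$ be a negative cell attaining the depth. Then

$$r(c)=(\min\{i^*,j^*\}-1)+(n-1-\max\{i^*,j^*\}).$$

After reversing the order of the positions if necessary, we may assume that $\min\{i^*,j^*\}\ge k+1$. Since $i^*\ne j^*$, it follows that $n-1\ge k+2$. Put

$$\alpha=\min_iw_{ii},\qquad \beta=-w_{i^*j^*},\qquad \eta=\frac{\min\{\alpha,\beta\}}{2k}.$$

All three numbers are positive. We construct a problem of the form (4) with $Z=2(k+2)H$. Gaps that are not mentioned below range over $[-Z,Z]$ at no cost.

The construction has $k$ *tracks*, which store the coordinates of a partial sum, and a *guide* above them. There is one *block* of layers for each vector $a=a^v$. Its purpose is to add either $a$ or $-a$ to the tracks.

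*i. The intended motion.* For $-k\le x\le k$ and $1\le d\le k$ let

$$\theta_{xd}=(-1)^xH\max\{d-|x|,0\}+\begin{cases}a_d,&x>0,\\0,&x\le0.\end{cases}$$

Thus $\theta_{-k,d}=0$ and $\theta_{kd}=a_d$. For $-k\le x<k$ define $R_{xd}$ by

$$\theta_{x+1,d}-\theta_{xd}=(-1)^{x+1}R_{xd}.\tag{5}$$

We say that track $d$ *moves in step* $x$ if $d\ge\max\{|x|,|x+1|\}$. In that case $0<R_{xd}\le Z$, and otherwise $R_{xd}=0$. Track $k$ moves in every step. Table 2 shows the intended motion.

**Table 2:** Adding $a$ to tracks that start at zero, for $k=2$

| Column $x$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| Guide | $H$ | $-2H$ | $3H$ | $-2H$ | $H$ |
| Track 2 | $0$ | $-H$ | $2H$ | $-H+a_2$ | $a_2$ |
| Track 1 | $0$ | $0$ | $H$ | $a_1$ | $a_1$ |

*ii. The layers.* A block contains $2k+1$ *column layers*, indexed by $x=-k,\dots,k$. Step $x$ leads from column $x$ to column $x+1$ through one *landing layer* followed by $2k$ *shift layers*.

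In column and landing layers, track $d$ occupies mark $d$, and its value is the offset of that mark. Gaps $k+2,\dots,n-1$ are fixed to zero. Marks $k+1,\dots,n-1$ thus share one offset, which is the value of the guide.

In each shift layer one track changes its mark. The other tracks leave from the marks at which they arrive.

- In the first $k$ shift layers, taken in the order $d=k,\dots,1$, track $d$ arrives at mark $d$ and leaves from mark $d+1$. Gap $d+1$ is confined to $[-R_{xd},R_{xd}]$.
- In the next $k$ shift layers, taken in the order $d=1,\dots,k$, track $d$ arrives at mark $d+1$ and leaves from mark $d$. Gap $d+1$ is fixed to zero.

In all shift layers the guide occupies mark $n-1$. With these orders, no mark of a layer is shared by two tracks, or by a track and the guide.

The chain of the first stage of a step is $\{(1,1),\dots,(k,k),(i^*,j^*)\}$. In every other stage of the step, the chain consists of the diagonal cells of the $k+1$ marks that carry the tracks and the guide. Consecutive blocks are joined by a stage with chain $\{(1,1),\dots,(k,k)\}$.

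By fixing gaps $1,\dots,k$, we require the tracks to have the values $0$ in the first layer of the network and $\tau$ in the last.

*iii. The objective.* We call a diagonal cell $(i,i)$ in the chain of stage $l$ a *link*, and $|z_{li}-z_{l+1,i}|$ its *slip*. A link costs at least $\alpha$ times its slip.

Fix a step $x$. Let $z_1,\dots,z_k,z_{k+1}$ be the values of the tracks and the guide in column $x$. Let $z'_1,\dots,z'_{k+1}$ be their values in column $x+1$, and let $u$ be the value of the guide in the landing layer. Define

$$\pi_0=|z_{k+1}|+|u|-|u-z_{k+1}|,$$

and, for every moving track $d$,

$$\pi_d=R_{xd}+\sum_{e=d}^{k}\bigl(|z_{e+1}-z_e|+|z'_{e+1}-z'_e|\bigr)-|u-z_{k+1}|.$$

If $k_x$ tracks move, the *charge* of the step is

$$(\text{cost of its links})+(\beta-\eta k_x)\,\pi_0+\eta\sum_{d\text{ moving}}\pi_d.\tag{6}$$

The coefficient of $|u-z_{k+1}|$ in (6) is exactly $-\beta$, which is what the cell $(i^*,j^*)$ contributes to (4). Apart from the links and a constant, all other terms are nonnegative multiples of absolute values of gaps. In particular, $|z_{k+1}|$ and $|u|$ are the absolute values of gap $n$ in their layers.

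Let $F$ be the sum of all charges and of the costs of the links between blocks. Then $F$ has the form (4) plus a constant.

**Claim 1.** *Every charge is nonnegative. It is zero if and only if all links of the step have zero slip, $z_{k+1}z'_{k+1}\le0$, and for every moving track $d$ we have $|z'_d-z_d|=R_{xd}$ and the sequence*

$$z_{k+1},\,z_k,\,\dots,\,z_d,\ z'_d,\,\dots,\,z'_k,\,z'_{k+1}\tag{7}$$

*is monotone.*

*Proof.* Let $\rho$ be the total slip in the step. Track $d$ and the guide use different links, so

$$|z'_d-z_d|+|u-z'_{k+1}|\le R_{xd}+\rho.$$

The triangle inequality along (7) now gives $\pi_d\ge-\rho$. Also $\pi_0\ge0$. By the choice of $\eta$, the charge is at least $\alpha\rho/2+\beta\pi_0/2\geq 0$.

A zero charge therefore requires $\rho=0$. When $\rho=0$, we have $u=z'_{k+1}$ and every $\pi_d$ is nonnegative. The charge then vanishes exactly when $\pi_0$ and all the $\pi_d$ vanish. The stated conditions are the equality cases of the inequalities above. □

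**Claim 2.** *If $F=0$ at a feasible point, the SIGNED SUM instance has a solution.*

*Proof.* All charges and all slips are zero. We show by induction that each block adds $\sigma a$ to the tracks for some sign $\sigma$. Let $\zeta$ be the vector of track values at the start of the block. It is a signed sum of earlier vectors, so $\|\zeta\|_\infty+\|a\|_\infty\le A$.

Since track $k$ moves in step $x$, Claim 1 shows that the guide changes in that step. Let $\epsilon_x$ be the sign of this change. All sequences (7) of the step have the same two ends, so

$$z'_d-z_d=\epsilon_xR_{xd}\tag{8}$$

for every moving track. Equation (8) also holds for the other tracks, for which $R_{xd}=0$.

Choose $\sigma$ so that $\epsilon_x=\sigma(-1)^{x+1}$ holds for $x=-k$. We show that it holds for all $x$. Let $-k<x<k$, and suppose that it holds for the steps before $x$. By (5) and (8), track $k$ has the value $\zeta_k+\sigma\theta_{xk}$ in column $x$. Since $H(k-|x|)>A$, this value is nonzero and has the sign $\sigma(-1)^x=\epsilon_{x-1}$.

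By the monotonicity of (7) in step $x-1$, the guide in column $x$ is also nonzero with sign $\epsilon_{x-1}$. By Claim 1 for step $x$, the guide in column $x+1$ is zero or has the opposite sign. Hence $\epsilon_x=-\epsilon_{x-1}$, as required.

Summing (8) over the steps shows that the block ends with track values $\zeta+\sigma a$. The conditions on the first and last layers give $\sum_v\sigma_va^v=\tau$. □

**Claim 3.** *If the SIGNED SUM instance has a solution, then $F=0$ at a feasible point.*

*Proof.* Consider a block with sign $\sigma$, and let $\zeta$ be the signed sum of the preceding vectors. In column $x$, give track $d$ the value $\zeta_d+\sigma\theta_{xd}$ and give the guide the value $\sigma(-1)^xH(k+1-|x|)$.

In each step, the guide takes its new value in the landing layer, and each track takes its new value when it passes from mark $d$ to mark $d+1$. Unused marks get offset zero. All offsets have absolute value at most $(k+2)H$. Together with (5), this shows that the point is feasible. All slips are zero, and the guide alternates in sign.

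Let track $d$ move in step $x$. For $d\le e\le k$ we have $e\ge|x|$ and $e\ge|x+1|$. Hence

$$\sigma(-1)^x(z_{e+1}-z_e)\ge H-2A>0,\qquad \sigma(-1)^{x+1}(z'_{e+1}-z'_e)\ge H-2A>0.$$

Moreover, $\sigma(-1)^{x+1}(z'_d-z_d)=R_{xd}$. After multiplication by $\sigma(-1)^{x+1}$, the sequence (7) is therefore increasing. By Claim 1, all charges vanish. □

Thus $F\ge0$, and its minimum is zero exactly when the SIGNED SUM instance has a solution. Each block has $O(k^2)$ layers, and Proposition 3 completes the reduction. □

We use ETH in the following form, which follows from the sparsification lemma [8]: for some $\varepsilon>0$, 3-SAT with $K$ clauses cannot be solved in time $O(2^{\varepsilon K})$.

**Corollary 1.** *The following hold even for a fixed fleet and handling costs with at most two pieces.*

i. *MCNFP($c$) is NP-hard for every fixed relocation matrix with $r(c)\ge1$.*

ii. *Under ETH there is a constant $\delta>0$ such that, for every fixed relocation matrix with $r(c)\ge1$, MCNFP($c$) cannot be solved in time $B^{\delta r(c)}|I|^{O(1)}$.*

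iii. *Suppose that a class of relocation matrices contains, for every $k$, a matrix of depth at least $2k$ that has integer entries polynomially bounded in $k$ and can be constructed in time polynomial in $k$. Then the problem is strongly NP-hard on this class.*

*Proof.* We combine Propositions 2 and 4. For (i), take $k=1$.

For (ii), take $k=\lceil r(c)/2\rceil$. Then $B=O(K^27^{K/k})$, and $|I|$ is polynomial in $K$. The stated running time would solve 3-SAT in time $7^{2\delta K}K^{O(1)}$. This contradicts ETH for $\delta=\varepsilon/6$.

For (iii), take $k=K$. Then $A$, $B$ and $L$ are polynomial in $K$. The slopes of the handling costs and the cost threshold are polynomially bounded multiples of $1/(4k)$. □

Part (iii) applies to the last row of Table 1. When the number of positions is part of the input, changing one entry of the distance matrix turns a linear program into a strongly NP-hard problem.

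## 5. Formulations

Let $c$ be a relocation matrix and write $r=r(c)$. Call an arc $(p,q)$ *long* if $|p-q|\ge n-1-r$. For a given solution, a stage is *long* if a long arc carries flow in it, and *short* otherwise. We show that short stages have convex costs, and that long stages can be described by few numbers.

*Short stages.* A negative cell $(i,j)$ satisfies $i\ne j$ and $|i-j|\ge n-2-r$. If $i<j$, every arc from a position $\le i$ to a position $>j$ is long. Proposition 1 then gives $P_i\le Q_j$ in a short stage. Similarly, $P_i\ge Q_j$ if $i>j$. Thus every negative cell of a short stage satisfies

$$|P_i-Q_j|=\sigma_{ij}(P_i-Q_j)\tag{9}$$

with $\sigma_{ij}=\operatorname{sign}(i-j)$.

*Long stages.* Choose a long arc $(p,q)$ that carries flow. The *outer values* of the stage are

$$P_1,\dots,P_{p-1},\,Q_q,\dots,Q_{n-1}\quad\text{if }p<q,$$

$$P_p,\dots,P_{n-1},\,Q_1,\dots,Q_{q-1}\quad\text{if }p>q.$$

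There are $n-1-|p-q|\le r$ of them. A cell $(i,j)$ is *inner* if neither $P_i$ nor $Q_j$ is on this list. Proposition 1 gives $P_p>Q_{q-1}$ when $p<q$, and $P_{p-1}<Q_q$ when $p>q$. On every inner cell, $P_i-Q_j$ is therefore nonzero and has the sign of $q-p$.

The *signature* of a long stage consists of the chosen arc, the outer values, and a sign $\sigma_{ij}$ for every negative cell. This sign is $1$ if $P_i>Q_j$ and $-1$ otherwise, so (9) holds here too.

Both coordinates of a negative cell belong to the set

$$J=\{i\in\{1,\dots,n-1\}: i\le r+1\text{ or }i\ge n-1-r\}.$$

The signs are determined by the interleaving of the sorted lists $(P_i)_{i\in J}$ and $(Q_j)_{j\in J}$, each of length at most $2r+2$. We can therefore enumerate a set of at most

$$\Gamma=n^2\,2^{4r+4}(B+1)^r\tag{10}$$

signatures that includes all those arising from integral solutions.

Suppose now that some stages are declared long and given signatures, and that the remaining stages are declared short. We modify (3) as follows.

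i. Fix the outer values of every long stage as its signature prescribes.

ii. For every negative cell of every stage, replace $|P_i-Q_j|$ by $\sigma_{ij}(P_i-Q_j)$.

iii. For every positive inner cell of a long stage, replace $|P_i-Q_j|$ by $\operatorname{sign}(q-p)(P_i-Q_j)$.

The new objective is convex and piecewise linear. In a long stage, each remaining absolute value has a fixed argument, so it depends on at most one layer. The problem therefore separates over the *segments*, which are the maximal runs of layers joined by short stages.

We call the resulting subproblems *segment programs*. Each is a linear program of polynomial size. It is determined by its first and last layers and the signatures of the at most two adjacent long stages.

In the next proposition, the marks are ordered by layer and then by position.

**Proposition 5.** *The lexicographically smallest optimal solution $X^*$ of (3) is integral. If the long stages and their signatures are taken from $X^*$, then the restriction of $X^*$ to each segment is the lexicographically smallest optimal solution of its segment program.*

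*Proof.* Cut the feasible set by the hyperplanes $P_i=Q_j$ and at the breakpoints of the handling costs. On each resulting polytope $\Psi$ is affine. These polytopes are defined by integer bounds on variables and on differences of two variables, so their vertices are integral. The point $X^*$ is a vertex of one of them.

We show that $X^*$ remains the lexicographically smallest optimum after each modification. This is clear for (i).

Modification (ii) can only increase the objective, because $w|t|\le w\sigma t$ when $w<0$ and $\sigma=\pm1$. By (9), it preserves the value at $X^*$. Hence $X^*$ remains optimal, and no new optima appear.

Modification (iii) leaves the objective unchanged in a neighborhood of $X^*$, since the inner differences are nonzero there. Suppose that a feasible point $Y$ has a smaller value of the final objective, or has the same value and is lexicographically smaller. By convexity, one of these alternatives also holds for $X^*+t(Y-X^*)$ for all small $t>0$. These points lie in the neighborhood, which is a contradiction.

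Finally, the optimal set of the modified problem is the product of the optimal sets of the segment programs. Its lexicographically smallest point is lexicographically smallest in each factor. □

## 6. The efficiently solvable cases

Proposition 5 leads to the following algorithm.

**Algorithm 1.**

1. For every interval of layers and every choice of signatures for the adjacent stages, form the segment program. If it is feasible, find its lexicographically smallest optimum.
2. For each layer, collect the load vectors that occur in these solutions. Call them its *candidates*.
3. Join every candidate of layer $l$ to every candidate of layer $l+1$. Give this connection the true cost of the noncrossing flow between them, and give each candidate its handling cost.
4. Return a shortest path from the first layer to the last.

**Proposition 6.** *For a relocation matrix $c$, which may be part of the input, Algorithm 1 solves MCNFP($c$) in time $B^{O(r(c))}|I|^{O(1)}$.*

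*Proof.* Every candidate satisfies the constraints of its layer. By Proposition 1, every path in step 4 therefore represents a feasible noncrossing flow and has the cost of that flow. By Proposition 5, one of the paths represents $X^*$.

There are at most $L^2\Gamma^2$ segment programs. The lexicographically smallest optimum of each is found by solving at most $nL+1$ linear programs. Each layer has at most $L^2\Gamma^2$ candidates. The running time is thus $\Gamma^4|I|^{O(1)}$, and (10) gives the stated bound. □

**Corollary 2.** *Let $\mathcal C$ be any nonempty class of relocation matrices, and let $r^*$ be the supremum of their depths. Consider the problem of Section 3 with $c\in\mathcal C$.*

i. *If $r^*=0$, it is solvable in polynomial time.*

ii. *If $0<r^*<\infty$, it is NP-hard and solvable in pseudo-polynomial time.*

iii. *If $r^*=\infty$, it is NP-hard and has no pseudo-polynomial algorithm unless ETH fails.*

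*Proof.* Everything except the last assertion follows from Proposition 6 and Corollary 1(i). For a fixed $c$, all numbers in the instances of Proposition 4 are $O(LB)$. A pseudo-polynomial algorithm would solve these instances in time $B^C|I|^{O(1)}$, with $C$ independent of $c$. This contradicts Corollary 1(ii) for a matrix with $r(c)>C/\delta$. □

## 7. Costs that depend only on the displacement

Fix a function $g:\mathbb Z\to\mathbb Q$ such that $g(x)$ can be computed in time polynomial in $|x|$. Its values may have any sign. Let MCNFP($g$) be the problem of Section 3 with $c_{ij}=g(j-i)$ and with $n$ part of the input. Then $w_{ij}=\omega(j-i)$, where

$$\omega(x)=\tfrac12\bigl(g(x+1)+g(x-1)\bigr)-g(x).$$

We call $g$ *convex* if $\omega\ge0$ on all of $\mathbb Z$, and *concave* if $\omega\le0$ on all of $\mathbb Z$. The concave case includes $g(x)=-|x|$. This function asks for the loads, within the given bounds, that force the longest total travel.

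The next proof uses two known devices: reversing the order of some variables to obtain submodularity [10], and the preservation of submodularity under partial minimization [13].

**Proposition 7.** *If $g$ is convex or concave, MCNFP($g$) is solvable in polynomial time.*

*Proof.* If $g$ is convex, (3) can be written as a linear program.

Let $g$ be concave, and put $Y_{li}=(-1)^lX_{li}$. The constraints bound single variables or differences within a layer, so the feasible set is closed under componentwise minimum and maximum. Each handling cost is a convex function of such a variable or difference, and is therefore submodular.

Each stage term has the form

$$w\,|Y_{li}+Y_{l+1,j}+\kappa|=\min_{\sigma=\pm1}w\,\sigma\,(Y_{li}+Y_{l+1,j}+\kappa),$$

where $w\le0$ and $\kappa$ is a constant. Introduce one sign variable for each term. A nonpositive multiple of a product of two variables is submodular, so the resulting objective $G(\sigma,Y)$ is jointly submodular.

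Let $\varphi(\sigma)=\min_YG(\sigma,Y)$. If $Y$ and $Y'$ attain the minima for $\sigma$ and $\sigma'$, then

$$\varphi(\sigma\wedge\sigma')+\varphi(\sigma\vee\sigma')\le G(\sigma\wedge\sigma',Y\wedge Y')+G(\sigma\vee\sigma',Y\vee Y')\le\varphi(\sigma)+\varphi(\sigma').$$

Thus $\varphi$ is a submodular set function on fewer than $Ln^2$ elements, and each of its values is found by linear programming. Such a function can be minimized with polynomially many evaluations in polynomial time [11]. □

**Proposition 8.** *If $g$ is neither convex nor concave, MCNFP($g$) is strongly NP-hard, even with a fixed fleet and no handling costs.*

*Proof.* Take a SIGNED SUM instance from Proposition 2 with $k=K$. Append as many zero vectors as it has vectors, and let $m$ be the new number of vectors. If there is a solution, there is now one with $\sum_v\sigma_v=0$.

Choose $p$ and $q$ with $\omega(p)>0>\omega(q)$, and an integer $W>\max\{|p|,|q|\}$. Put $\alpha=(W-|p|)\,\omega(p)$ and $\beta=-(W-|q|)\,\omega(q)$, and choose an integer $N$ with $2N\alpha>\beta$. These constants depend only on $g$. Let

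$$R_{ld}=H+a^l_d,\qquad Z=2mH+2kA,\qquad S=2Z+2H,\qquad D=4(m+2)WS.$$

*i. The instance.* There are $m+1$ layers. The marks of each layer are divided consecutively into $k$ tracks. Each track consists of $2N+1$ *combs*, and each comb of $W$ marks. We number the combs $e=1,\dots,k(2N+1)$ and set $B=(k(2N+1)+1)D$.

In layer $l$, comb $e$ of track $d$ has its marks at

$$u_{le}+z_{ld}+jS,\qquad j=1,\dots,W.$$

Here $z_{ld}$ is a variable and the $u_{le}$ are constants, with $u_{1e}=eD$. The increment $u_{l+1,e}-u_{le}$ equals $-pS+R_{ld}$ for $N$ combs of the track, $-pS-R_{ld}$ for another $N$, and $-qS$ for the last one.

We require $|z_{l1}|\le2mH$, and $|z_{ld}-z_{l,d-1}|\le2A$ for $d\ge2$. We also fix $z_{1d}=0$ and $z_{m+1,d}=\tau_d$. These conditions, together with the rigid shape of each track, are bounds on differences of consecutive marks. They are therefore load bounds.

The conditions imply $|z_{ld}|\le Z$. In all layers, the marks of comb $e$ then lie within $D/4$ of $eD$. In particular, all loads are positive.

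*ii. The cost.* Index the units of flow by $\xi\in[0,B]$. In each layer, the position of unit $\xi$ is one plus the number of marks not exceeding $\xi$. Since the combs occupy disjoint ranges, a stage costs $g(0)B+\sum_e\Phi(\Delta_e)$. Here $\Delta_e$ is the shift of comb $e$ between the two layers, and

$$\Phi(\Delta)=\int_{\mathbb R}\bigl[g(\nu(\xi-\Delta)-\nu(\xi))-g(0)\bigr]\,d\xi,\qquad \nu(\xi)=|\{1\le j\le W: jS\le\xi\}|.$$

Proposition 1, applied to a single comb, gives

$$\Phi(\Delta)=\text{affine}(\Delta)+\sum_{|x|<W}(W-|x|)\,\omega(x)\,|\Delta+xS|.$$

For $|t|\le S$, it follows that $\Phi(-pS+t)$ is an affine function plus $\alpha|t|$, and that $\Phi(-qS+t)$ is an affine function minus $\beta|t|$.

Write $t=z_{l+1,d}-z_{ld}$, so that $|t|+R_{ld}\le S$. Up to a constant, track $d$ contributes

$$\lambda t+N\alpha\bigl(|t+R_{ld}|+|t-R_{ld}|\bigr)-\beta|t|=\lambda t+2N\alpha\max\{|t|,R_{ld}\}-\beta|t|$$

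to stage $l$, where $\lambda$ does not depend on $l$. The terms $\lambda t$ sum over the stages to the constant $\lambda\tau_d$. The remaining expression is minimized exactly at $|t|=R_{ld}$. The total cost thus has a computable lower bound, which is attained exactly when

$$z_{l+1,d}-z_{ld}=\pm(H+a^l_d)\quad\text{for all }l\text{ and }d.\tag{11}$$

*iii. The equivalence.* Suppose that (11) holds. If two neighboring tracks took opposite signs in a stage, their difference would change by at least $2H-2A>4A$, which the bounds forbid. Each stage therefore has a common sign $\sigma_l$, and

$$\tau_d=H\sum_l\sigma_l+\sum_l\sigma_la^l_d.$$

Since $H>2A$, we must have $\sum_l\sigma_l=0$. The signs then solve SIGNED SUM.

Conversely, take a solution with $\sum_v\sigma_v=0$. The values $z_{ld}=\sum_{v<l}\sigma_v(H+a^v_d)$ are feasible and satisfy (11). The size of the network, the load bounds and the cost threshold are all polynomial in $K$. □

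## 8. Conclusions

On complete layered networks with uncapacitated arcs, load bounds and convex piecewise linear handling costs, the depth of a relocation matrix determines the complexity of MCNFP. Depth zero gives a polynomial algorithm, and every positive depth gives NP-hardness. Under ETH, the best exponent of the total flow is within constant factors of the depth. For finite displacement costs, convex and concave functions are the only polynomially solvable ones unless P = NP.

The classification does not cover forbidden moves, or general matrices in which some moves are free. Proposition 4 uses handling costs, and we do not know which position-dependent matrices remain hard without them. Both reductions also use large vertex loads, so they leave open the corresponding classification for unit vertex capacities.
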